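# Extending pricing rules with general risk functions: A short proof by quadratic penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the duality theorem of Balbás, Balbás and Garrido for hedging in incomplete and imperfect markets. The hypotheses are the original ones: a sublinear pricing rule, a frictionless riskless asset, and a risk function on $L^p$, $1\le p<\infty$, represented by a weak\* compact convex set of variables with unit mean. The hedging problem is bounded if and only if this set contains a stochastic discount factor. In that case there is no duality gap, the dual maximum is attained, and the Karush–Kuhn–Tucker conditions characterize the optimal pairs. The proof takes one derivative and applies compactness. It uses no separation, extension, minimax or multiplier theorem, and it gives a formula for nearly optimal hedges.

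*Keywords:* Incomplete and imperfect market; Risk measure; Pricing rule; Penalty function; Optimality conditions

## 1. Introduction

Risk functions provide a natural way to price a claim that cannot be replicated. The seller charges the cost of a hedge plus the capital required by the remaining risk. For the Coherent Measures of Risk of Artzner et al. (1999), this idea leads to the good deal bounds of Jaschke and Küchler (2001). Cherny (2006) proved the corresponding Fundamental Theorem of Asset Pricing for weakly compact sets of scenarios, and Arai and Fukasawa (2014) dealt with convex risk measures.

Balbás, Balbás and Garrido (2010), henceforth BBG, allow for frictions and for risk functions that need not be monotone, such as those generated by the Deviation Measures of Rockafellar et al. (2006). Their central result is their Theorem 4, which gives the existence of Stochastic Discount Factors, strong duality and optimality conditions. Their proof applies Lagrange duality under the Slater Qualification (Luenberger, 1969) to a constraint valued in a space of continuous functions. The multiplier is a measure, which is then replaced by a point through the Mean Value Theorem of Balbás, Balbás and Heras (2009).

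Two shorter routes are standard. The first is to quote the minimax theorem of Kneser (1952) and Fan (1953). This moves the difficulty into that theorem, whose brief proof by Borwein and Zhuang (1986) rests on separation. The second, which is the shortest one we know, treats the optimal risk as an inf-convolution (Barrieu and El Karoui, 2005) and follows the proof by Pták (1956) of the Mazur–Orlicz Theorem. One checks that the optimal risk is a finite sublinear function of the claim and supports it by the Hahn–Banach Theorem. One then shows that the supporting functional is continuous and represents it in $L^q$ by the Riesz Theorem.

The present note needs none of these theorems. We maximize the dual objective minus the squared violations of finitely many dual constraints. The violations at the maximizer are the weights of a hedging portfolio, whose risk can be computed exactly. The finite intersection property then gives a dual solution. The argument needs no induction, case distinction or normalization of multipliers, and it does not use the norm of $L^p$.

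The ingredients are classical. Quadratic penalties go back to Courant (1943), and Beltrami (1969) and McShane (1973) used them to obtain multipliers. Squared positive parts also appear in the proofs of the minimax theorem by Brown and von Neumann (1950) and Nikaidô (1959); see Calder (2025) for a recent account. The passage from finitely many constraints to all of them by compactness is usual in minimax theory. What we add is the way these devices are combined. Since the costless portfolios form a cone, indexing the penalty by the finite subsets of that cone removes the penalty parameter. A single compactness argument then gives feasibility, attainment and the absence of a duality gap together.

Section 2 fixes the hypotheses. Section 3 proves Theorem 4 of BBG and deduces their Theorem 2. Section 4 recovers their Theorems 7 and 9 on the extended pricing rule. Section 5 gives a numerical example, and Section 6 concludes.

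## 2. Preliminaries and notations

Fix a probability space $(\Omega,\mathcal F,\mu)$ and conjugate exponents $p\in[1,\infty)$ and $q\in(1,\infty]$. Write $R=e^{r_fT}$, where $r_f$ is the riskless rate and $T$ the horizon, and let $s^+=\max\{s,0\}$.

The marketed pay-offs form a convex cone $Y\subset L^p$ containing the constants. The pricing rule $\pi:Y\to\mathbb R$ is sub-additive and positively homogeneous, and $\pi(k)=k/R$ for every $k\in\mathbb R$. Sub-additivity, applied to $y+k$ and to $(y+k)-k$, gives

$$\pi(y+k)=\pi(y)+k/R,\qquad y\in Y,\ k\in\mathbb R. \tag{1}$$

The costless pay-offs

$$Y_0=\{y\in Y;\ \pi(y)\le 0\}$$

form a convex cone containing $0$.

Given the risk function $\rho:L^p\to\mathbb R$, consider the convex set

$$\Delta_\rho=\{z\in L^q;\ -\mathbb E(yz)\le\rho(y),\ \forall y\in L^p\}.$$

As in BBG, we assume that $\Delta_\rho$ is $\sigma(L^q,L^p)$-compact, that $\mathbb E(z)=1$ for every $z\in\Delta_\rho$, and that

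$$\rho(y)=\operatorname{Max}\{-\mathbb E(yz);\ z\in\Delta_\rho\},\qquad y\in L^p. \tag{2}$$

In particular $\Delta_\rho$ is non-void. It always carries the topology $\sigma(L^q,L^p)$, for which every map $z\mapsto\mathbb E(yz)$ is continuous. We do not assume that $Y$ is closed, that $\pi$ is continuous or that $\rho$ is monotone.

For a claim $g\in L^p$ and a budget $P\in\mathbb R$, the hedging problem is

$$\begin{cases}\operatorname{Min}\ \theta+P,\\ \theta+\mathbb E(yz)-\mathbb E(gz)\ge0,\quad\forall z\in\Delta_\rho,\\ R\pi(y)\le P,\\ \theta\in\mathbb R,\ y\in Y.\end{cases} \tag{3}$$

By (2), the first constraint means $\theta\ge\rho(y-g)$. Hence the infimum of (3) is $-\infty$ exactly when $\rho(y_n-g)\to-\infty$ along some feasible sequence. Otherwise we say that (3) is *bounded*.

The Stochastic Discount Factors of $(\pi,\rho)$ are the elements of

$$D_f=\{z\in\Delta_\rho;\ \mathbb E(yz)\le R\pi(y),\ \forall y\in Y\},$$

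and the dual problem is

$$\operatorname{Max}\ \{\mathbb E(gz);\ z\in D_f\}. \tag{4}$$

Problems (3) and (4) are Problems (19) and (24) of BBG.

## 3. Optimal hedging: duality and optimality conditions

The only existence argument of the paper is the following one.

**Lemma 1.** *Let $g\in L^p$ and $v\in\mathbb R$ satisfy $\rho(y-g)\ge v$ for every $y\in Y_0$. Then there exists $z^*\in D_f$ with $\mathbb E(gz^*)\ge v$.*

**Proof.** For every finite set $F\subset Y_0$, the continuous function

$$\Phi_F(z)=\mathbb E(gz)-\frac12\sum_{y\in F}\big(\mathbb E(yz)^+\big)^2$$

attains its maximum over $\Delta_\rho$ at some $z_F$. Put

$$y_F=\sum_{y\in F}\mathbb E(yz_F)^+\,y\ \in Y_0. \tag{5}$$

The derivative of $\frac12(s^+)^2$ is $s^+$. Thus, for $z\in\Delta_\rho$, the derivative of $\Phi_F(z_F+t(z-z_F))$ at $t=0$ equals $\mathbb E\big((g-y_F)(z-z_F)\big)$. It is non-positive, because $\Delta_\rho$ is convex and $z_F$ is a maximizer. So $z_F$ also maximizes $\mathbb E((g-y_F)z)$ over $\Delta_\rho$, and (2) gives

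$$v\le\rho(y_F-g)=\mathbb E(gz_F)-\sum_{y\in F}\big(\mathbb E(yz_F)^+\big)^2\le\Phi_F(z_F). \tag{6}$$

The closed sets $\{z\in\Delta_\rho;\ \Phi_F(z)\ge v\}$ are therefore non-void. They shrink as $F$ grows, so by compactness they have a common point $z^*$.

Taking $F=\emptyset$ gives $\mathbb E(gz^*)\ge v$. Taking $F=\{ny\}$ with $y\in Y_0$ and letting $n\to\infty$ gives $\mathbb E(yz^*)\le0$. For an arbitrary $y\in Y$, apply this inequality to $y-R\pi(y)$, which lies in $Y_0$ by (1). Since $\mathbb E(z^*)=1$, we obtain $\mathbb E(yz^*)\le R\pi(y)$, *i.e.*, $z^*\in D_f$. □

**Theorem 2** (BBG, Theorem 4). *Under the hypotheses of Section 2, the following statements are equivalent:*

(a) *Problem (3) is bounded for some $P\in\mathbb R$ and some $g\in L^p$.*

(b) *$D_f$ is non-void.*

(c) *Problem (3) is bounded for every $P\in\mathbb R$ and every $g\in L^p$.*

*If they hold then, for every $P$ and $g$, Problems (3) and (4) are feasible and bounded, and (4) attains its maximum, which equals the infimum of (3). Moreover, $(\theta^*,y^*)$ solves (3) and $z^*$ solves (4) if and only if*

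$$\begin{cases}\theta^*+\mathbb E(y^*z^*)-\mathbb E(gz^*)=0,\\ \theta^*+\mathbb E(y^*z)-\mathbb E(gz)\ge0,\quad\forall z\in\Delta_\rho,\\ P-R\pi(y^*)=0,\\ R\pi(y^*)-\mathbb E(y^*z^*)=0,\\ R\pi(y)-\mathbb E(yz^*)\ge0,\quad\forall y\in Y,\\ \theta^*\in\mathbb R,\ y^*\in Y,\ z^*\in\Delta_\rho.\end{cases} \tag{7}$$

**Proof.** If $(\theta,y)$ is feasible for (3) and $z\in D_f$, then

$$\theta+P-\mathbb E(gz)=\big[\theta+\mathbb E(yz)-\mathbb E(gz)\big]+\big[P-R\pi(y)\big]+\big[R\pi(y)-\mathbb E(yz)\big], \tag{8}$$

and the three brackets are non-negative. Hence (b) implies (c), which obviously implies (a).

Suppose that (3) is bounded for a given $(P,g)$, and let $v$ be its infimum. For every $y\in Y_0$, the pair $(\rho(y-g)-P,\ y+P)$ is feasible by (1), (2) and $\mathbb E(z)=1$, and its objective value is $\rho(y-g)$. So (3) is feasible, $v$ is finite, and Lemma 1 provides $z^*\in D_f$ with $\mathbb E(gz^*)\ge v$. Thus (a) implies (b). By (8), $\mathbb E(gz)\le v$ for every $z\in D_f$, so $z^*$ solves (4) with value $v$. Under (c) this applies to every $(P,g)$.

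Since the two optimal values agree, a feasible $(\theta^*,y^*)$ and a feasible $z^*$ are both optimal if and only if the three brackets in (8) vanish. Feasibility together with these three equalities is precisely (7). □

BBG reach (4) through a dual problem whose variables are a number $\lambda\ge0$ and a regular Borel probability $\nu$ on $\Delta_\rho$:

$$\begin{cases}\operatorname{Max}\ \int\mathbb E(gz)\,d\nu(z)+P(1-\lambda/R),\\ \lambda\pi(y)\ge\int\mathbb E(yz)\,d\nu(z),\quad\forall y\in Y.\end{cases} \tag{9}$$

We did not need this problem, but their reduction to Dirac deltas also follows from Lemma 1.

**Corollary 3** (BBG, Theorem 2). *If $(\lambda,\nu)$ solves (9), then $(\lambda,\delta_{z^*})$ solves (9) for some $z^*\in\Delta_\rho$.*

**Proof.** The constraint at $y=\pm1$ forces $\lambda=R$, so the optimal value is $v=\int\mathbb E(gz)\,d\nu(z)$. For $y\in Y_0$ we have

$$\rho(y-g)\ge\int\mathbb E((g-y)z)\,d\nu(z)\ge v.$$

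If $z^*$ is given by Lemma 1, then $(R,\delta_{z^*})$ is feasible and its value is at least $v$. □

**Remark 1** (*Nearly optimal hedges*). Let $w$ be a real number larger than the maximum of (4), or any real number if $D_f$ is void. By the last paragraph of the proof of Lemma 1, the sets $\{\Phi_F\ge w\}$ have no common point. By compactness one of them is void, say that of $F_w$. The relations in (6) other than the first do not involve $v$, so

$$\rho(y_F-g)\le\Phi_F(z_F)\le\Phi_{F_w}(z_F)<w$$

for every finite $F$ with $F_w\subset F\subset Y_0$. Hence, as $F$ grows, the risk of the portfolios (5) tends to the optimal value, whether it is finite or $-\infty$. Like BBG, we do not claim that the infimum of (3) is attained.

## 4. Pricing rules

Assume in this section that the equivalent conditions of Theorem 2 hold. The extended pricing rule of BBG is

$$\pi_\rho(g)=\frac1R\operatorname{Max}\{\mathbb E(gz);\ z\in D_f\}=\frac1R\operatorname{Inf}\{\rho(y-g);\ y\in Y_0\}, \tag{10}$$

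where the second equality is Theorem 2 with $P=0$. Its properties can be read from (10), essentially as in BBG.

**Proposition 4** (BBG, Theorems 7 and 9).

(A) *$\pi_\rho(g)\le\rho(-g)/R$ for every $g\in L^p$.*

(B) *$\pi_\rho$ is sub-additive and positively homogeneous, hence convex.*

(C) *$\pi_\rho$ is continuous.*

(D) *$\pi_\rho\le\pi$ on $Y$.*

(E) *If $\pm g\in Y$ and $\pi(-g)=-\pi(g)$, then $\pi_\rho(g)=\pi(g)$. This covers the constants, and the whole of $Y$ if $Y$ is a subspace and $\pi$ is linear.*

(F) *If $\rho$ is coherent, then $\pi_\rho$ is increasing.*

(G) *An element $z\in\Delta_\rho$ lies in $D_f$ if and only if $\mathbb E(gz)\le R\pi_\rho(g)$ for every $g\in L^p$, and also if and only if this holds for every $g\in Y$. Hence extending $\pi_\rho$ by the same method returns $\pi_\rho$.*

**Proof.** For (A), take $y=0$ in (10). Statement (B) holds for every maximum of linear functions, and (D) follows from the definition of $D_f$.

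The Uniform Boundedness Principle shows that the weak\* compact set $\Delta_\rho$ lies in a ball of $L^q$, say of radius $M$. Then $|\pi_\rho(g)-\pi_\rho(h)|\le M\|g-h\|_p/R$, which proves (C).

Under the hypotheses of (E), Statements (B) and (D) give

$$\pi(g)=-\pi(-g)\le-\pi_\rho(-g)\le\pi_\rho(g)\le\pi(g).$$

A coherent $\rho$ is decreasing, so the infimum in (10) increases with $g$, which proves (F).

Finally, $z\in D_f$ implies the inequality in (G) on $L^p$ by (10). Conversely, that inequality on $Y$ implies $z\in D_f$ by (D). The last assertion holds because the maximum in (10) depends on the pricing rule only through $D_f$. □

## 5. A numerical example

Let us compute the portfolios (5) in the two-state market of Remarks 3 and 5 of BBG. The states have probabilities $0.1$ and $0.9$, and $R=1$. The pay-off $S=(1,0)$ has bid price $0.4$ and ask price $0.7$. The risk function is the Conditional Value at Risk with confidence level $1-\mu_0$, so that

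$$\Delta_\rho=\{z;\ 0\le z\le1/\mu_0,\ \mathbb E(z)=1\}.$$

Write $s=\mathbb E(Sz)$. Take $g=-S$ and $F=\{nu\}$, where $u=0.4-S\in Y_0$ is the pay-off of a short sale. Then

$$\Phi_F=-s-\frac{n^2}{2}\big((0.4-s)^+\big)^2.$$

If $\mu_0=0.2$, then $s$ ranges over $[0,0.5]$ and $D_f$ corresponds to $0.4\le s\le0.5$. For $n\ge2$ the maximum of $\Phi_F$ is attained at $s=0.4-1/n^2$, and (5) gives $y_F=u$. Its risk is $\rho(u-g)=-0.4$, which equals the maximum of (4). The hedge is therefore optimal.

If $\mu_0=0.4$, then $s$ ranges over $[0,0.25]$ and $D_f$ is void. For $n\ge3$ the maximum is attained at $s=0.25$. Thus $y_F=0.15\,n^2u$, and

$$\rho(y_F-g)=-0.25-0.0225\,n^2\to-\infty.$$

Here the same formula exhibits a sequence that makes (3) unbounded.

## 6. Conclusions

The duality theorem of BBG has been proved under its original hypotheses from the two relations (6) and (8). The first attaches a costless hedge to every penalized dual solution, and compactness turns it into the existence of an optimal Stochastic Discount Factor. The second splits the duality gap into three non-negative terms, which vanish exactly under the Karush–Kuhn–Tucker conditions. The reduction to Dirac deltas and the general properties of the extended pricing rule follow in a few lines.
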